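\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stopping Bernstein diffusions in both directions of time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when a diffusion can solve a forward and a backward stochastic differential equation on the same random interval, whose ends are stopping times for both an increasing and a decreasing filtration. For a Bernstein diffusion with smooth Lipschitz drifts and finite moments on a bounded horizon, started from its own density, each end must be independent of the path, although the pair need not be. For Brownian motion, we study the stopping times $\tau$, possibly randomized, whose reversed stopped path is again a stopped Brownian motion. Under growth and moment conditions, no such time beats the constant time $E\tau$ for a smooth terminal cost $S$ if and only if $\Delta^2S\geq0$. In dimension one, for $1\leq p\leq\infty$, the conditions $B_\tau\in L^p$ and $E\tau^\beta<\infty$ imply Wald's identity $EB_\tau=0$ for all such times if and only if $\beta\geq p/(4p-2)$. For ordinary stopping times the threshold is $1/2$ for every $p$.

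\vspace{2mm}
\noindent{\bf AMS (2020) Subject Classifications.} Primary 60G40; secondary 60J60; 60J65; 93E20.
\end{abstract}

\section{Introduction}

Bernstein processes originate in the work of Schr\"odinger \cite{Sch} and Bernstein \cite{Ber} on diffusions conditioned at both ends of a time interval. Their general construction is due to Jamison \cite{Jam}, their dynamics was developed by Zambrini \cite{Zam}, and their role in optimal transport is surveyed by L\'eonard \cite{Leo}. A Markovian Bernstein diffusion solves two stochastic differential equations on its whole interval of existence, one for an increasing filtration and one for a decreasing filtration.

Cruzeiro, Oliveira and Zambrini \cite{COZ} proposed to make this interval random. From a marked point $(t,x)$ they run the forward equation until an optimal stopping time $\tau$, and the backward equation until an optimal stopping time $\tau^*$ of the decreasing filtration. Other bridges with random lifetimes appear in Eldesoukey, Movilla Miangolarra and Georgiou \cite{EMG} and in Yoshioka and Louriki \cite{YL}.

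In \cite{COZ} the two equations hold on opposite sides of the marked instant. Can both of them hold on all of $[\tau^*,\tau]$, as they do on a fixed interval? And what can a stopping rule still achieve under this requirement? These are the questions of the present paper.

There are such rules which depend on the path, but they are very constrained. Take a regular Bernstein diffusion on a bounded horizon, started from its own density. We show that each of $\tau^*$ and $\tau$ is independent of the whole path, so that only their pairing can depend on it. Additive action functionals therefore gain nothing from the observation of the path. Costs which couple the two ends are governed by the product of the forward and backward generators, an operator of fourth order.

For the free process the question concerns a single stopping time $\tau$ of a Brownian motion $B$. We call it time-symmetric if $(B_\tau-B_{\tau-t})_{t\leq\tau}$ is again a stopped Brownian motion. The fourth order operator is now $\Delta^2/4$. In dimension one, for instance, $E\tau^{3/2}<\infty$ forces $EB_\tau^3=0$. Our main result determines how long one has to wait to move the mean. In dimension one, the implication
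\[
B_\tau\in L^p\ \text{ and }\ E\tau^\beta<\infty\quad\Longrightarrow\quad EB_\tau=0
\]
holds for all time-symmetric stopping times, randomization being allowed, if and only if
\[
\beta\geq\frac{p}{4p-2}.
\]
The threshold is $1/2$ for $p=1$, $1/3$ for $p=2$ and $1/4$ for $p=\infty$. Without time symmetry it is $1/2$ for every $p$, by the inequalities of Burkholder and Gundy \cite{BG} and the example of a first passage time.

The closest earlier results concern the unbiased shifts of Last, M\"orters and Thorisson \cite{LMT}, which build on Bertoin and Le Jan \cite{BL} and Liggett \cite{Lig}. These are times $\tau$ such that $(B_{\tau+t}-B_\tau)_{t\in\R}$ is a two-sided Brownian motion independent of $B_\tau$. If $P(B_\tau=0)=0$, then $E\tau^{1/4}=\infty$. This is proved in \cite{LMT} for stopping times, together with the sharpness of $1/4$ for every integrable law of $B_\tau$, and by M\"orters and Redl \cite{MR} for all nonnegative unbiased shifts. Their times may use the path before time $0$, which ours do not. On the other hand, we assume no independence. When $B_\tau$ is a nonzero constant, independence is automatic and the exponent $1/4$ is theirs. Our theorem shows that it persists without independence for every bounded non-centered $B_\tau$, and that for unbounded $B_\tau$ it is replaced by the curve above.

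There is also a discrete ancestor. A rule for stopping coin tosses which can be read in both directions is a maximal bifix code. Sch\"utzenberger \cite{Schu} found that the mean length of a finite code of this kind is an integer which does not depend on the bias of the coin. Sections \ref{s3} to \ref{s5} were guided by this theory, in particular by the degree of a code and the two-sided factorization of its polynomial (Berstel, Perrin and Reutenauer \cite[Chapter 6]{BPR}). No result on codes is used in the proofs.

The paper is organized as follows. Section \ref{s2} recalls Bernstein diffusions and defines time-symmetric intervals. Section \ref{s3} proves the independence result, and Section \ref{s4} treats costs depending on both ends. Section \ref{s5} turns to the free process. The critical exponent is the subject of Section \ref{s6}, and Section \ref{s7} constructs the example which shows that it cannot be lowered.

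\section{Bernstein diffusions and time-symmetric intervals}\label{s2}

Let $I=[-T/2,T/2]$, $\hbar>0$ and $H=-\frac{\hbar^2}{2}\Delta+V$ on $\R^n$. Consider positive solutions of $\hbar\partial_t\eta=H\eta$ and $-\hbar\partial_t\eta^*=H\eta^*$, and put
\begin{equation}\label{drifts}
\rho=\eta\eta^*,\qquad b=\hbar\nabla\log\eta,\qquad b^*=-\hbar\nabla\log\eta^*.
\end{equation}

\begin{assumption}\label{reg}
The functions $\eta$ and $\eta^*$ are smooth on $I\times\R^n$. Each $\rho(t,\cdot)$ is a probability density with moments of all orders. The drifts $b$ and $b^*$ are Lipschitz in $x$, uniformly in $t$.
\end{assumption}

The associated Bernstein diffusion (see \cite{Zam}) is the Markov process with marginal densities $\rho(t,\cdot)$ which solves both
\begin{align}
dZ_t&=b(t,Z_t)\,dt+\hbar^{1/2}dW_t,\label{fw}\\
d_*Z_t&=b^*(t,Z_t)\,dt+\hbar^{1/2}d_*W^*_t.\label{bw}
\end{align}
Here $d_*$ is the backward It\^o differential. The forward and backward generators are
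\[
{\cal L}=\partial_t+b\cdot\nabla+\frac\hbar2\Delta,\qquad
{\cal L}^*=\partial_t+b^*\cdot\nabla-\frac\hbar2\Delta .
\]
We write $R$ for the law of this process on $C(I;\R^n)$, and $R_{t,x}$ for its law given $Z_t=x$. Under $R_{t,x}$, the parts of the path after and before $t$ are independent solutions of \eqref{fw} and \eqref{bw}.

Let $\{{\cal P}_t\}$ be an increasing and $\{{\cal F}_t\}$ a decreasing filtration, each satisfying the usual conditions in its own direction. A random time $\sigma$ is a stopping time of both if $\{\sigma\leq t\}\in{\cal P}_t$ and $\{\sigma\geq t\}\in{\cal F}_t$ for all $t$. In the next definition, $b$ and $b^*$ may be any locally bounded Borel vector fields.

\begin{defi}\label{def1}
Let $Z$ be a continuous process on $I$ and let $\tau^*\leq\tau$ be random times in $I$. We call $[\tau^*,\tau]$ a time-symmetric interval for $Z$, with drifts $(b,b^*)$, if there are filtrations as above such that
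\begin{itemize}
\item[1)] $Z$ is adapted to both, and $\tau^*$ and $\tau$ are stopping times of both;
\item[2)] $Z$ solves \eqref{fw} on $[\tau^*,T/2]$ with respect to $\{{\cal P}_t\}$;
\item[3)] $Z$ solves \eqref{bw} on $[-T/2,\tau]$ with respect to $\{{\cal F}_t\}$.
\end{itemize}
\end{defi}

Condition 2) means that $Z_{t\vee\tau^*}-Z_{\tau^*}-\int_{\tau^*}^{t\vee\tau^*}b(s,Z_s)ds$ is a ${\cal P}_t$-martingale whose bracket is $\hbar(t-\tau^*)^+$ times the identity matrix. Condition 3) is its mirror image. Both equations thus hold on $[\tau^*,\tau]$. Outside this interval the path is simply continued, after $\tau$ by the forward equation and before $\tau^*$ by the backward one.

For the drifts \eqref{drifts}, we say that the interval \emph{starts from $\rho$} if, given $\tau^*$, the position $Z_{\tau^*}$ has density $\rho(\tau^*,\cdot)$. This is the case when $Z$ has law $R$ and the pair $(\tau^*,\tau)$ is independent of $Z$.

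Here is an example which depends on the path. Let $Z$ have law $R$, fix $s_0<s_1<u_0<u_1$ in $I$, and let $G$ be an event determined by $Z$ on $[s_1,u_0]$. With an independent fair coin $\xi\in\{0,1\}$, set
\begin{equation}\label{swap}
\xi'=\xi+\one_G \pmod 2,\qquad \tau^*=s_\xi,\qquad\tau=u_{\xi'}.
\end{equation}
Then $\xi'$ is also a fair coin independent of $Z$. Definition \ref{def1} holds with ${\cal P}_t$ generated by $\xi$ and $(Z_r)_{r\leq t}$, and ${\cal F}_t$ generated by $\xi'$ and $(Z_r)_{r\geq t}$. This interval starts from $\rho$.

\section{An independence result}\label{s3}

We first extend Nelson's relation between the two drifts \cite{Nel} to random intervals. Write
\[
m_t(dx)=P(\tau^*\leq t<\tau,\ Z_t\in dx),\qquad c(t)=P(\tau^*\leq t<\tau).
\]

\begin{prop}\label{nelson}
Consider a time-symmetric interval with locally bounded Borel drifts. For almost every $t$,
\begin{equation}\label{dual}
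\hbar\nabla m_t=(b-b^*)(t,\cdot)\,m_t
\end{equation}
in the sense of distributions, and $m_t$ either vanishes or has an everywhere positive continuous density.
\end{prop}

\begin{proof}
Let $\varphi(t,x)$ be a smooth vector field with compact support. Take deterministic partitions $(t_i)$ of $I$ with mesh tending to zero. The times $\sigma_i=(t_i\vee\tau^*)\wedge\tau$ are stopping times of both filtrations. By the forward equation, the sums
\[
\sum_i\tfrac12\left(\varphi(\sigma_i,Z_{\sigma_i})+\varphi(\sigma_{i+1},Z_{\sigma_{i+1}})\right)\cdot(Z_{\sigma_{i+1}}-Z_{\sigma_i})
\]
converge in probability to $\int_{\tau^*}^\tau(\varphi\cdot b+\frac\hbar2\,\mathrm{div}\,\varphi)(t,Z_t)dt$ plus a centered It\^o integral. By the backward equation, they converge to $\int_{\tau^*}^\tau(\varphi\cdot b^*-\frac\hbar2\,\mathrm{div}\,\varphi)(t,Z_t)dt$ plus a centered backward It\^o integral. Equating the expectations of the limits gives
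\[
\int_I\int\left(\varphi\cdot(b-b^*)+\hbar\,\mathrm{div}\,\varphi\right)dm_t\,dt=0 .
\]
Using a countable dense family of test fields, we get \eqref{dual} for almost every $t$.

For such $t$, the gradient of $m_t$ is a locally finite measure, so $m_t$ is a function. By \eqref{dual} it belongs to $W^{1,1}_{loc}$. The functions $\log(m_t+\epsilon)$ are then locally Lipschitz, uniformly in $\epsilon>0$. Letting $\epsilon\downarrow0$ gives the last assertion.
\end{proof}

In particular, a process which stays in a region ${\cal C}$ during $(\tau^*,\tau)$ can be alive, for almost every $t$, only if the section of ${\cal C}$ at $t$ has full Lebesgue measure. Stopping regions whose sections have positive measure are therefore incompatible with Definition \ref{def1}, unless $\tau^*=\tau$. For Bernstein drifts much more can be said.

\begin{teo}\label{indep}
Under Assumption \ref{reg}, let $[\tau^*,\tau]$ be a time-symmetric interval for $Z$ with the drifts \eqref{drifts}. Then:
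\begin{itemize}
\item[1)] $P(\tau^*\leq t<\tau,\ Z\in\cdot\,)=c(t)R$ for every $t\in I$;
\item[2)] if the interval starts from $\rho$, then $Z$ has law $R$, and each of the times $\tau^*$ and $\tau$ is independent of $Z$.
\end{itemize}
\end{teo}

\begin{proof}
Let $\sigma$ be a stopping time of both filtrations, and let $A\in{\cal P}_\sigma\cap{\cal F}_\sigma$ be contained in $\{\tau^*\leq\sigma\leq\tau\}$. Let $F^-$ and $F^+$ be bounded functionals of $(\sigma,Z_{\cdot\wedge\sigma})$ and $(\sigma,Z_{\cdot\vee\sigma})$. The strong Markov property of \eqref{fw}, and then that of \eqref{bw}, give
\[
E[\one_AF^-F^+]=E[\one_AF^-R_{\sigma,Z_\sigma}(F^+)]=E[\one_AR_{\sigma,Z_\sigma}(F^-)R_{\sigma,Z_\sigma}(F^+)].
\]
By a monotone class argument,
\begin{equation}\label{glue}
P(A,\ Z\in\cdot\,)=E[\one_AR_{\sigma,Z_\sigma}(\cdot)].
\end{equation}

\emph{Proof of 1).} Since $b-b^*=\hbar\nabla\log\rho$, equation \eqref{dual} says that $\nabla(m_t/\rho)=0$. Hence $m_t=c(t)\rho(t,\cdot)$ for almost every $t$. If moreover $t$ is not an atom of $\tau^*$ or $\tau$, the event $A=\{\tau^*\leq t<\tau\}$ belongs to ${\cal P}_t\cap{\cal F}_t$. Then \eqref{glue} with $\sigma=t$ gives the claim. Both sides of the claim are right continuous in $t$ and vanish at $T/2$, so it holds for all $t$.

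\emph{Proof of 2).} Apply \eqref{glue} with $\sigma=\tau^*$ and $A=\{\tau^*\leq t\}$. This gives $P(\tau^*\leq t,Z\in\cdot\,)=P(\tau^*\leq t)R$. Subtracting 1), we obtain $P(\tau\leq t,Z\in\cdot\,)=P(\tau\leq t)R$.
\end{proof}

\section{Optimal stopping problems with two free ends}\label{s4}

Throughout this section Assumption \ref{reg} holds, and all intervals are time-symmetric, have the drifts \eqref{drifts} and start from $\rho$. Let $\alpha^*$ and $\alpha$ be the distribution functions of $\tau^*$ and $\tau$, so that $c=\alpha^*-\alpha$.

By Theorem \ref{indep}, an action functional of the kind used in \cite{COZ},
\[
E\left[S^*(Z_{\tau^*})+\int_{\tau^*}^\tau\left(\tfrac12|b(t,Z_t)|^2+V(Z_t)\right)dt+S(Z_\tau)\right],
\]
depends on the interval only through $\alpha^*$ and $\alpha$, provided its terms are integrable. The same holds with $b^*$ in place of $b$. Observing the path can thus help only if the cost couples the two ends. We consider
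\[
J(\tau^*,\tau)=E\,\Phi(\tau^*,Z_{\tau^*},\tau,Z_\tau),
\]
where $\Phi(s,x,u,z)$ is smooth on $(I\times\R^n)^2$ and, like all its derivatives, has polynomial growth. Let ${\cal L}$ act on $(u,z)$ and ${\cal L}^*$ on $(s,x)$, and define
\[
{\cal D}\Phi=-{\cal L}^*{\cal L}\Phi .
\]
Given $\alpha^*\geq\alpha$, the \emph{monotone interval} has as its ends the quantiles of $\alpha^*$ and $\alpha$ at a common uniform level, independent of $Z$.

\begin{teo}\label{twoends}
The monotone interval minimizes $J$ among the intervals with distribution functions $(\alpha^*,\alpha)$, for every choice of $\alpha^*\geq\alpha$, if and only if ${\cal D}\Phi(s,x,u,z)\geq0$ for all $s<u$ and all $x,z$.
\end{teo}

When $\Phi$ depends on $(s,u)$ only, this is the classical rearrangement inequality (see Cambanis, Simons and Stout \cite{CSS}).

\begin{proof}
Since $Z$ has law $R$, the variable $\sup_I|Z_t|$ has moments of all orders. All stochastic integrals below are therefore martingales. Put $A_u=\{\tau^*\leq u<\tau\}$. The forward Dynkin formula, with $(\tau^*,Z_{\tau^*})$ frozen, gives
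\[
J=E\,\Phi(\tau^*,Z_{\tau^*},\tau^*,Z_{\tau^*})+\int_IE\left[\one_{A_u}{\cal L}\Phi(\tau^*,Z_{\tau^*},u,Z_u)\right]du .
\]
For all but countably many $u$ we have $A_u\in{\cal F}_u$. The backward Dynkin formula from $u$ to $\tau^*$, with $(u,Z_u)$ frozen, turns the last integrand into
\[
E\left[\one_{A_u}{\cal L}\Phi(u,Z_u,u,Z_u)\right]+E\left[\one_{A_u}\int_{\tau^*}^u{\cal D}\Phi(s,Z_s,u,Z_u)ds\right].
\]
By Theorem \ref{indep}, the two terms evaluated on the diagonal contribute a quantity $J_0$ which depends only on $(\alpha^*,\alpha)$. Hence
\begin{equation}\label{second}
J=J_0+E\iint_{s<u}{\cal D}\Phi(s,Z_s,u,Z_u)\,P(\tau^*\leq s,\ \tau>u\mid Z)\,ds\,du .
\end{equation}
As each end is independent of $Z$,
\[
P(\tau^*\leq s,\ \tau>u\mid Z)\geq(\alpha^*(s)-\alpha(u))^+ ,
\]
with equality for the monotone interval. This proves that ${\cal D}\Phi\geq0$ is sufficient.

Suppose now that ${\cal D}\Phi(s,x,u,z)<0$ at a point with $s<u$. By continuity we may take $s$ and $u$ interior to $I$. The law of $(Z_s,Z_u)$ has full support, so $G=\{{\cal D}\Phi(s,Z_s,u,Z_u)<0\}$ has positive probability. Use \eqref{swap} with the four times $s-\delta,s,u,u+\delta$. The conditional probability in \eqref{second} differs from that of the monotone interval only on $[s-\delta,s)\times[u,u+\delta)$, where it equals $\frac12\one_G$ instead of $0$. The cost therefore changes by
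\[
\frac{\delta^2}{2}E\left[\one_G{\cal D}\Phi(s,Z_s,u,Z_u)\right]+o(\delta^2),
\]
which is negative for small $\delta$.
\end{proof}

\section{Time-symmetric stopping of the free process}\label{s5}

We now remove the horizon and take $V=0$, $\eta=\eta^*=1$ and $\hbar=1$. We consider rules which are invariant under translations of space and time, so that only the duration and the increments of the path matter. The counterpart of Definition \ref{def1} is the following.

A \emph{stopped Brownian motion} is a pair $(B,\tau)$, where $B$ is a Brownian motion in $\R^n$ with respect to some filtration, $B_0=0$, and $\tau$ is a finite stopping time of that filtration. The filtration may contain extra randomness.

\begin{defi}\label{def2}
The stopping time $\tau$ is time-symmetric if there is a stopped Brownian motion $(\hat B,\hat\tau)$ such that
\[
\left(\tau,(B_\tau-B_{(\tau-t)^+})_{t\geq0}\right)\quad\text{and}\quad\left(\hat\tau,(\hat B_{t\wedge\hat\tau})_{t\geq0}\right)
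\]
have the same law.
\end{defi}

Times independent of $B$ are time-symmetric. A bounded example without randomization comes from a standard bifix code \cite{BPR}. For $n=1$, write $a$ or $b$ according to the sign of each unit increment, and stop when the word so formed is one of
\[
ab,\quad aaa,\quad baa,\quad bba,\quad bbb,\quad aaba,\quad aabb,\quad baba,\quad babb .
\]
Every word of length four begins with exactly one of these and ends with exactly one of these. The mirror words therefore define $\hat\tau$.

We write $\Gamma_t=e^{t\Delta/2}$ for the heat semigroup. From now on, $C$ denotes a finite constant which may change from line to line.

\begin{teo}\label{biharm}
Let $k\geq2$, and let $S\in C^4(\R^n)$ satisfy $|S(x)|\leq C(1+|x|^k)$ and $|\Delta S(x)|\leq C(1+|x|^{k-2})$. Then
\begin{equation}\label{const}
ES(B_\tau)\geq ES(B_d),\qquad d=E\tau,
\end{equation}
holds for every time-symmetric $\tau$ with $E\tau^{k/2}<\infty$ if and only if $\Delta^2S\geq0$. In that case every such $\tau$ satisfies
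\begin{equation}\label{bidynkin}
ES(B_\tau)=S(0)+\frac d2\Delta S(0)+\frac14E\iint_{0<s<t<\tau}\Delta^2S(B_t-B_s)\,ds\,dt .
\end{equation}
\end{teo}

\begin{proof}
We split the proof into three steps. In the first two we assume that $\psi=\frac14\Delta^2S$ is nonnegative.

\medskip
\textbf{(i) The identity.} Let $h=\frac12\Delta S$ and $\bar B=\sup_{t\leq\tau}|B_t|$. The Burkholder--Davis--Gundy and H\"older inequalities show that $\bar B^k$ and $\tau\bar B^{k-2}$ are integrable, and likewise for $\hat B$. Dynkin's formula and Definition \ref{def2} give
\[
ES(B_\tau)-S(0)=E\int_0^\tau h(B_t)dt=\int_0^\infty E\left[\one_{\{r<\hat\tau\}}h(\hat B_{\hat\tau}-\hat B_r)\right]dr .
\]
Apply Dynkin's formula to $\hat B$ between $r$ and $\hat\tau$. The last integrand becomes
\[
h(0)P(\hat\tau>r)+E\left[\one_{\{r<\hat\tau\}}\int_r^{\hat\tau}\psi(\hat B_v-\hat B_r)dv\right].
\]
Here localization is removed by dominated convergence for $h$ and monotone convergence for $\psi$. Integrating in $r$ and reversing the path again, we obtain \eqref{bidynkin}.

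\medskip
\textbf{(ii) The inequality.} Let $f\geq0$ be bounded and Borel, and let $r>0$. Since $\tau$ is a stopping time,
\[
E\int_0^\tau f(B_{s+r}-B_s)ds=d\,\Gamma_rf(0).
\]
By the strong Markov property at $\tau$ and Definition \ref{def2},
\[
E\int_{(\tau-r)^+}^\tau f(B_{s+r}-B_s)ds=\int_0^rE\left[\one_{\{v<\hat\tau\}}\Gamma_{r-v}f(\hat B_v)\right]dv\leq r\,\Gamma_rf(0).
\]
Subtracting, we get
\[
E\int_0^{(\tau-r)^+}f(B_{s+r}-B_s)ds\geq(d-r)^+\Gamma_rf(0),
\]
with equality for the constant time $d$. By monotone convergence this extends to $f=\psi$. Integrating in $r$ and using \eqref{bidynkin} for $\tau$ and for $d$ proves \eqref{const}.

\medskip
\textbf{(iii) The converse.} Let $G$ be a closed ball on which $\Delta^2S<0$, let $\delta>0$, and toss an independent fair coin. On heads, put $\tau=1$ if $B_1\in G$. On tails, put $\tau=1+2\delta$ if $B_{1+\delta}-B_\delta\in G$. In all other cases put $\tau=1+\delta$. This is a stopping time with mean $d=1+\delta$.

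For $t=1$, $1+\delta$ and $1+2\delta$, the law of the stopped path restricted to $\{\tau=t\}$ has a density with respect to Wiener measure on $[0,t]$. These densities are
\[
\tfrac12\one_G(B_1),\qquad \tfrac12\one_{G^c}(B_1)+\tfrac12\one_{G^c}(B_{1+\delta}-B_\delta),\qquad \tfrac12\one_G(B_{1+\delta}-B_\delta).
\]
Each is invariant under $B\mapsto B_t-B_{t-\cdot}$, so $\tau$ is time-symmetric. Finally,
\begin{align*}
ES(B_\tau)-ES(B_d)&=\tfrac12E\left[\one_G(B_1)(S-2\Gamma_\delta S+\Gamma_{2\delta}S)(B_1)\right]\\
&=\tfrac{\delta^2}{8}E\left[\one_G(B_1)\Delta^2S(B_1)\right]+o(\delta^2),
\end{align*}
which is negative for small $\delta$.
\end{proof}

By Skorokhod's embedding theorem, every centered law on $\R$ with finite variance is the law of $B_\tau$ for some stopping time of finite mean. Time symmetry excludes many of these laws.

\begin{prop}\label{moments}
Let $n=1$ and let $\tau$ be time-symmetric, with $0<E\tau<\infty$. Then:
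\begin{itemize}
\item[1)] if $B_\tau\in L^3$, equivalently $E\tau^{3/2}<\infty$, then $EB_\tau^3=0$;
\item[2)] if $B_\tau\in L^4$, then $EB_\tau^4=3E\tau^2$;
\item[3)] $B_\tau$ is unbounded, and it is Gaussian only if $\tau$ is constant.
\end{itemize}
\end{prop}

\begin{proof}
The martingale $B_{t\wedge\tau}$ is bounded in $L^2$. Thus $EB_\tau=0$ and $EB_\tau^2=d=E\tau$. For $k\geq2$, the inequalities of Doob and of Burkholder--Davis--Gundy show that $B_\tau\in L^k$ if and only if $E\tau^{k/2}<\infty$. Now 1) and 2) are \eqref{bidynkin} for $S=x^3$ and $S=x^4$.

If $B_\tau$ were bounded, \eqref{const} would give $\|B_\tau\|_{2m}\geq\|B_d\|_{2m}$ for all integers $m\geq1$. This is impossible, because the right side tends to infinity. If $B_\tau$ is Gaussian, then 2) reads $3d^2=3E\tau^2$, so $\tau$ is constant.
\end{proof}

\section{Characterization of the critical exponent}\label{s6}

In the rest of the paper $n=1$. We ask how integrable a time-symmetric stopping time can be if it makes a gain for the linear cost $S(x)=-x$. Set
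\[
\beta_p=\frac p{4p-2}\quad(1\leq p<\infty),\qquad\beta_\infty=\frac14 .
\]

\begin{teo}\label{wald}
Let $1\leq p\leq\infty$.
\begin{itemize}
\item[1)] If $\tau$ is time-symmetric, $B_\tau\in L^p$ and $E\tau^{\beta_p}<\infty$, then $EB_\tau=0$.
\item[2)] For every $0<\beta<\beta_p$ there is a time-symmetric stopping time $\tau$, using independent randomization, such that $B_\tau\in L^p$, $E\tau^\beta<\infty$ and $EB_\tau>0$.
\end{itemize}
\end{teo}

Part 2) is proved in Section \ref{s7}. For part 1) we apply Dynkin's formula to an odd function in both directions of time. The two resulting additive functionals have opposite signs and differ by a spatial shift of size $B_\tau$, so they nearly cancel.

We need the inequality of Barlow and Yor \cite{BY} (see also \cite[Chapter XI, Section 2]{RY}). If $L^x_t$ are the local times of $B$, then for every $q>0$ and every stopping time $\tau$,
\begin{equation}\label{by}
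E\Big[\big(\sup_xL^x_\tau\big)^q\Big]\leq C_q\,E\tau^{q/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{wald}, part 1)]
Write $X=B_\tau$ and $r=4\beta_p$. Then $1\leq r\leq2$, and $r$ is the exponent conjugate to $2p$. Fix an even function $g\in C_c^\infty((-1,1))$ with $g(0)=1$. For $\ell>0$ define
\[
G_\ell(x)=\int_0^xg(z/\ell)\,dz,\qquad \Lambda(y)=\frac12\int_0^\tau G_\ell''(B_s-y)\,ds .
\]
The functions $G_\ell$ and $G_\ell''$ are odd, and $\Lambda$ is a smooth random function of $y$. Constants below do not depend on $\ell$ or $y$.

\medskip
\textbf{(i) Estimates for $\Lambda$.} Put $g_j(x)=g^{(j)}(x/\ell)$ for $j=0,1,2$. For fixed $y$, It\^o's formula gives
\begin{equation}\label{ito}
(-\ell)^j\Lambda^{(j)}(y)=\int_0^Xg_j(z-y)\,dz-\int_0^\tau g_j(B_s-y)\,dB_s .
\end{equation}
The function $g_j$ is bounded and supported in $[-\ell,\ell]$. The first term is therefore at most $C\min(|X|,\ell)\leq C\ell^{1/2}|X|^{1/2}$ in absolute value, and $|X|^{1/2}\in L^r$. By the occupation times formula, the bracket of the stochastic integral is at most $C\ell\sup_xL_\tau^x$. The Burkholder--Davis--Gundy inequality and \eqref{by} give
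\[
E\sup_{t\leq\tau}\left|\int_0^tg_j(B_s-y)dB_s\right|^r\leq C\ell^{r/2}E\tau^{r/4}<\infty .
\]
In particular the stochastic integral in \eqref{ito} is centered. We conclude that
\begin{equation}\label{est}
EG_\ell(X)=E\Lambda(0),\qquad\|\ell^j\Lambda^{(j)}(y)\|_r\leq C\ell^{1/2}\quad(j=0,1,2).
\end{equation}

\medskip
\textbf{(ii) Time reversal.} The pair $(\hat\tau,\hat B_{\hat\tau})$ has the law of $(\tau,X)$, so step (i) applies to $(\hat B,\hat\tau)$ as well. Evaluated on the reversed path, the functional $\Lambda(0)$ is
\[
\frac12\int_0^\tau G_\ell''(X-B_s)\,ds=-\Lambda(X).
\]
Hence $EG_\ell(X)=-E\Lambda(X)$ and $\|\Lambda(X)\|_r\leq C\ell^{1/2}$. Adding the two identities,
\begin{equation}\label{cancel}
2EG_\ell(X)=E[\Lambda(0)-\Lambda(X)].
\end{equation}

\medskip
\textbf{(iii) Passage to the limit.} Let
\[
Y=|\Lambda(0)|+|\Lambda(X)|+\ell|\Lambda'(0)|+\ell\int_{-\ell}^\ell|\Lambda''(y)|\,dy .
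\]
By \eqref{est}, step (ii) and Minkowski's inequality, $\|Y\|_r\leq C\ell^{1/2}$. Considering separately $|X|\leq\ell$ and $|X|>\ell$, we see that
\[
|\Lambda(0)-\Lambda(X)|\leq\min(|X|/\ell,1)\,Y .
\]
H\"older's inequality in \eqref{cancel} now gives
\[
|EG_\ell(X)|\leq C\left\|\min\left(|X|\ell^{-1/2},\ell^{1/2}\right)\right\|_{2p}.
\]
The minimum is at most $|X|^{1/2}\in L^{2p}$. It tends to zero pointwise as $\ell\to\infty$, and uniformly if $p=\infty$. So the right side tends to zero. Since $|G_\ell(x)|\leq C|x|$ and $G_\ell(x)\to x$, the left side tends to $|EX|$.
\end{proof}

\section{Example}\label{s7}

In this section we construct time-symmetric stopping times which move the mean, and whose moments come arbitrarily close to the bound of Section \ref{s6}.

\begin{prop}\label{example}
Let $0\leq\gamma<1/2$. There are a time-symmetric stopping time $\tau$ and an integer valued random variable $\nu\geq1$ such that
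\[
\tau\leq2^\nu,\qquad|B_\tau-2|\leq2^{\gamma\nu},\qquad EB_\tau\geq\tfrac12,
\]
and $E2^{a\nu}<\infty$ for every $a<\frac14+\frac\gamma2$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{wald}, part 2)]
For $p=\infty$ take $\gamma=0$. For $p<\infty$, the inequality $\gamma p<\frac14+\frac\gamma2$ holds whenever $\gamma<1/(4p-2)$, and then $B_\tau\in L^p$. As $\gamma$ increases to $1/(4p-2)$, the number $\frac14+\frac\gamma2$ increases to $\beta_p$, so it eventually exceeds $\beta$.
\end{proof}

To prove the proposition we match the integers with themselves in a random hierarchy of boxes, as in Holroyd, Pemantle, Peres and Schramm \cite{HPPS}. The passage from an invariant matching to a shift of Brownian motion is the one used in \cite{LMT}. Two further features are needed here. The spatial tolerance has to grow with the time scale, and each pair has to be decided by the path between its two ends.

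\subsection{The matching}

Fix an integer $j_0\geq0$, to be chosen later, and set $k_j=2^{\lfloor\gamma(j-j_0)^+\rfloor}$ for $j\geq0$. Then $k_0=1$, $k_j/k_{j-1}\in\{1,2\}$, and
\begin{equation}\label{widths}
k_l\leq2^{\gamma l}\leq2^{l/2},\qquad k_l/k_j\leq2^{1+\gamma(l-j)}\quad(j\leq l).
\end{equation}

Let $B$ be a two-sided Brownian motion with $B_0=0$. Let $\zeta_1$ and $\zeta_2$ be uniformly distributed $2$-adic integers and let $U$ be uniform on $[0,1)$. All four are independent. We define two families of nested partitions.
\begin{itemize}
\item The \emph{blocks} of level $j$ are the sets $\{a,\dots,a+2^j-1\}\subset\Z$ with $a\equiv\zeta_1 \pmod{2^j}$. A block $D$ of level $j\geq1$ consists of an earlier block $D^-$ and a later block $D^+$ of level $j-1$.
\item The \emph{cells} of level $j$ are the intervals $[U+a,U+a+k_j)\subset\R$ with $a\in\Z$ and $a\equiv\zeta_2\pmod{k_j}$.
\end{itemize}
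The law of the blocks is invariant under integer translations, and that of the cells under real translations. Let $\theta_i$ translate the graph of $B$ and the partitions by $-i$ in time and $-B_i$ in space. For each $i\in\Z$, this map preserves their joint law.

Each integer $i$ carries a \emph{departure}, with position $B_i+2$, and an \emph{arrival}, with position $B_i$. Initially all are free. At stage $j=1,2,\dots$ we do the following for each block $D$ and each cell $K$ of level $j$.
\begin{itemize}
\item[(a)] List the free departures of $D^-$ with position in $K$, by decreasing time.
\item[(b)] List the free arrivals of $D^+$ with position in $K$, by increasing time.
\item[(c)] Match the entries of equal rank, until one of the lists is exhausted.
\end{itemize}
Write $\pi(i)=l$ if the departure $i$ is matched to the arrival $l$. The construction commutes with every $\theta_i$.

\begin{lemma}\label{local}
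For $i<l$, the event $\{\pi(i)=l\}$ is determined by the partitions and by $B_i,\dots,B_l$.
\end{lemma}

\begin{proof}
Fix the partitions. We use induction on the least level $j$ at which $i$ and $l$ lie in a common block $D$. The pair can be formed only at stage $j$. It is formed exactly when both members are still free, lie in the same cell and have the same rank.

This depends only on the positions, and on the status after stage $j-1$, of the departures $i'\geq i$ in $D^-$ and the arrivals $l'\leq l$ in $D^+$. Such a departure is free unless it is matched to a later arrival in $D^-$. Such an arrival is free unless it is matched to an earlier departure in $D^+$. All these pairs lie in $[i,l]$ and in blocks of level $j-1$, so the induction hypothesis applies to them. For $j=1$ there are no such pairs.
\end{proof}

\subsection{The number of free points}

For a Borel set $K\subset\R$ put $f_K(x)=\one_K(x+2)-\one_K(x)$. The sum of $f_K(B_i)$ over a set of times is the excess of departures over arrivals with position in $K$.

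\begin{lemma}\label{fluct}
Let $K$ be an interval of length $k\geq1$, let $x\in\R$, and put $Q_N=\sum_{i=0}^{N-1}f_K(x+B_i)$. For every $m\geq1$ there is a constant $C_m$, depending only on $m$, such that
\[
E|Q_N|^m\leq C_m\left(k^{1/2}N^{1/4}\right)^m\sum_{i=0}^{N-1}P\left(f_K(x+B_i)\neq0\right).
\]
\end{lemma}

\begin{proof}
Write $f=f_K$. Then $|f|\leq1$ and $\|f\|_{L^1}\leq4$. Let $F(y)=2\int_{-\infty}^y|K\cap(z,z+2]|\,dz$, so that $F''=2f$ and $0\leq F\leq4k$. We have
\[
\int_1^{N+1}\Gamma_tf\,dt=\Gamma_{N+1}F-\Gamma_1F,\qquad\|\partial_t\Gamma_tf\|_\infty\leq Ct^{-3/2}.
\]
Comparing the sum with the integral gives $\|\sum_{i=1}^N\Gamma_if\|_\infty\leq Ck$ for all $N$. Also $E|f(x+B_i)|\leq C(1+i)^{-1/2}$. Expanding the square and using the Markov property, we obtain, for all $x$ and all $N'\leq N$,
\[
EQ_{N'}^2\leq Ck\sum_{i<N}E|f(x+B_i)|\leq\kappa^2,\qquad\kappa=Ck^{1/2}N^{1/4}\geq1 .
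\]

Let $\sigma$ be the first index with $|Q_\sigma|\geq4\kappa$. On $\{\sigma\leq N\}$, the strong Markov property and Chebyshev's inequality show that $|Q_N-Q_\sigma|\leq2\kappa$ with conditional probability at least $3/4$. Hence
\[
\tfrac34P(\sigma\leq N)\leq P(|Q_N|\geq2\kappa)\leq\tfrac14 .
\]
The summands are bounded by $1\leq\kappa$, so iteration gives $P(\max_{i\leq N}|Q_i|\geq5a\kappa)\leq3^{-a}$ for every integer $a\geq1$. Thus $E\max_{i\leq N}|Q_i|^m\leq C_m\kappa^m$, uniformly in $x$. Applying this bound from the first index $i$ with $f(x+B_i)\neq0$ proves the lemma.
\end{proof}

Let $\nu$ be the stage at which the departure $0$ is matched, with $\nu=\infty$ if this never happens.

\begin{lemma}\label{tail}
For every $\epsilon>0$ there is a constant $C$, depending on $\gamma$ and $\epsilon$ but not on $j_0$, such that
\[
P(\nu>l)\leq C\,2^{-l(1/4-\epsilon)}k_l^{-1/2}\qquad(l\geq0).
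\]
The same bound holds for the arrival $0$.
\end{lemma}

\begin{proof}
For a block $D$ of level $j$ and a set $K\subset\R$, let $u(D,K)$ and $v(D,K)$ be the numbers of departures and arrivals of $D$ which have position in $K$ and are free after stage $j$. Each pair formed by stage $j$ lies in one block and one cell of level $j$. So, if $K$ is a union of cells of level $j$,
\begin{equation}\label{charge}
u(D,K)-v(D,K)=Q(D,K):=\sum_{i\in D}f_K(B_i).
\end{equation}
If $D$ and $K$ are a block and a cell of level $j\geq1$, the matching rule and \eqref{charge} give
\begin{align}
u(D,K)&=u(D^+,K)+\left(u(D^-,K)-v(D^+,K)\right)^+\nonumber\\
&=\max\left\{u(D^+,K),\ u(D^-,K)+Q(D^+,K)\right\}.\label{rec}
\end{align}

Let $D_0$ be the block of level $l$ containing $0$. Condition on the blocks and apply $\theta_{\min D_0}$, which preserves the joint law of $B$ and the cells. The former origin becomes a uniform point of the block, independent of the translated path and cells. Hence
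\begin{equation}\label{average}
P(\nu>l)=2^{-l}E\,u(D_0,\R),
\end{equation}
where on the right we may take $D_0=\{0,\dots,2^l-1\}$. We now also condition on the cells.

For $j\leq l$, let $M_j$ be the maximum of $u(D,K)/k_j$ over the blocks $D\subset D_0$ and the cells $K$ of level $j$. For $j\geq1$, let $q_j$ be the corresponding maximum of $|Q(D^+,K)|$. A cell $K$ of level $j$ is a union of cells of level $j-1$, so $u(D^\pm,K)\leq k_jM_{j-1}$. By \eqref{rec},
\[
M_0=1,\qquad M_j\leq M_{j-1}+q_j/k_j .
\]
For each $i$, at most two cells $K$ of a given level have $f_K(B_i)\neq0$. Apply Lemma \ref{fluct} from the first time of each $D^+$, and sum over $D$ and $K$. For $m\geq2$ this gives
\[
Eq_j^m\leq C_m2^l\left(k_j^{1/2}2^{j/4}\right)^m .
\]
Using \eqref{widths} and $\gamma<1/2$, we obtain
\[
\|M_l\|_m\leq1+C2^{l/m}\sum_{j=1}^l2^{j/4}k_j^{-1/2}\leq C2^{l/m}2^{l/4}k_l^{-1/2}.
\]

Let $O$ be the oscillation of $B$ on $[0,2^l]$. The departures of $D_0$ occupy at most $O/k_l+2$ cells of level $l$, so $u(D_0,\R)\leq M_l(O+2k_l)$. Since $\|O+2k_l\|_2\leq C2^{l/2}$, the Cauchy--Schwarz inequality gives
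\[
E\,u(D_0,\R)\leq C2^{l(3/4+1/m)}k_l^{-1/2}.
\]
Take $m\geq1/\epsilon$ and use \eqref{average}. The bound for arrivals follows because $v(D_0,\R)=u(D_0,\R)$.
\end{proof}

\subsection{The forward and backward stopping times}

\begin{proof}[Proof of Proposition \ref{example}]
By Lemma \ref{tail} and invariance, almost surely every departure and every arrival is matched. Thus $\pi$ is a bijection of $\Z$ with $\pi(i)>i$. Put
\[
\tau=\pi(0),\qquad\hat\tau=-\pi^{-1}(0),\qquad\hat B_t=-B_{-t}\quad(t\geq0).
\]
Enlarge the natural filtrations of $(B_t)_{t\geq0}$ and $(\hat B_t)_{t\geq0}$ at time $0$ by the partitions, which are independent of $B$. By Lemma \ref{local}, both $(B,\tau)$ and $(\hat B,\hat\tau)$ are stopped Brownian motions.

The map $\theta_l$ carries the event $\{\pi(0)=l\}$ to $\{\pi(-l)=0\}$. So, for every bounded functional $F$ and every $l\geq1$,
\[
E\left[F\left((B_l-B_{(l-t)^+})_{t\geq0}\right);\tau=l\right]=E\left[F\left((\hat B_{t\wedge l})_{t\geq0}\right);\hat\tau=l\right].
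\]
Therefore $\tau$ is time-symmetric.

The times $0$ and $\tau$ lie in one block of level $\nu$, and the positions $2$ and $B_\tau$ lie in one cell of that level. Hence $\tau\leq2^\nu$ and $|B_\tau-2|\leq k_\nu\leq2^{\gamma\nu}$. Since $k_l\geq2^{\gamma(l-j_0)-1}$, Lemma \ref{tail} gives $E2^{a\nu}<\infty$ for $a<\frac14+\frac\gamma2$.

It remains to choose $j_0$. Fix $0<\epsilon<\frac14-\frac\gamma2$. As $k_j=1$ for $j\leq j_0$, Lemma \ref{tail} gives
\begin{align*}
Ek_\nu\leq1+\sum_{j>j_0}k_jP(\nu>j-1)&\leq1+C\sum_{j>j_0}2^{-j(1/4-\epsilon)}2^{\gamma(j-j_0)/2}\\
&\leq1+C2^{-j_0(1/4-\epsilon)},
\end{align*}
with $C$ independent of $j_0$. For large $j_0$ we get $Ek_\nu\leq3/2$, and so $EB_\tau\geq2-Ek_\nu\geq1/2$.
\end{proof}

Taking $p=2$, we can compare the two classes of stopping times. An ordinary stopping time can produce a square integrable gain with positive mean while having every moment of order less than $1/2$. A time-symmetric one can do so with any prescribed moment of order less than $1/3$, but never with a moment of order $1/3$.

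\end{document}
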